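# Second-order conditions for arbitrary integrands: a sharp structural condition for quadratic growth in $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize quadratic growth in $L^1$ for the sum of a smooth functional and an integral functional whose integrand is normal, possibly non-convex, and defined on $\mathbb R^m$. The usual measure condition on the adjoint state is replaced by a weaker, local condition, which we show to be necessary. We compute the weak-$\star$ second subderivative for every continuous adjoint state and, for $m=1$, characterize strict twice epi-differentiability. For planar problems of bang-bang type, the conditions are explicit for every $C^2$ adjoint state and contain point masses in addition to line integrals.

**MSC.** 49J52, 49J53, 49K30, 49J45

## 1 Introduction

Let $\lambda$ be the Lebesgue measure on a bounded open set $\emptyset\ne\Omega\subset\mathbb R^d$. This paper is about the problem
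$$\text{Minimize}\quad \Phi(u):=F(u)+G(u),\qquad G(u):=\int_\Omega g(\omega,u(\omega))\,d\lambda(\omega),$$
over $u\in L^1:=L^1(\lambda;\mathbb R^m)$, with a smooth functional $F$. We fix a feasible $\bar u$ and put $\bar w:=-F'(\bar u)$. In optimal control, $-\bar w$ is the adjoint state. We ask when there are $c,\varepsilon>0$ with
$$\Phi(u)\ge\Phi(\bar u)+\frac c2\|u-\bar u\|_{L^1}^2\qquad\text{whenever }\|u-\bar u\|_{L^1}\le\varepsilon.\tag{QG}$$

D. Wachsmuth and G. Wachsmuth [14, Theorems 4.13 and 4.14] computed the weak-$\star$ second subderivative $G''$ on the space of measures and proved that (QG) is equivalent to
$$F''(\bar u)h^2+G''(\bar u,\bar w;h)>0\qquad\forall h\in\mathcal M(\Omega;\mathbb R^m)\setminus\{0\}.\tag{SOC}$$
They assume the following.

- **(W1)** $m=1$, $g$ is convex and independent of $\omega$, and $g^\star=j_0+\sum_i a_i|\cdot-b_i|$ with finitely many $a_i>0$ and distinct $b_i$. The function $j_0\in C^{1,1}_{\rm loc}(\mathbb R)$ has one-sided second derivatives, which satisfy a comparability condition.
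- **(W2)** $\bar w\in C^1(\Omega)$ and $\nabla\bar w\neq0$ on each set $\{\bar w=b_i\}$.
- **(W3)** $\lambda(\{|\bar w-b_i|\le t\})=O(t)$ as $t\searrow0$ for each $i$.

We keep their assumption on $F$ and remove (W1)–(W3). Our results are expressed through the measures
$$\nu_t^\xi=\frac{g^\star(\cdot,\bar w+t\xi)-g^\star(\cdot,\bar w)-t\,\bar u\cdot\xi}{t^2}\,\lambda,\qquad t>0,\ \xi\in\mathbb R^m.\tag{1.1}$$

First, (QG) holds if and only if Pontryagin's principle, (SOC) and a structural condition (SC) on these measures hold. For the constraint $|u|\le1$, $m=1$ and $\lambda(\{\bar w=0\})=0$, condition (SC) asks for (W3) near $\partial\Omega$ and for
$$\min\bigl\{\lambda(U\cap\{0<\bar w<t\}),\ \lambda(U\cap\{-t<\bar w<0\})\bigr\}=O(t)\tag{1.2}$$
on some neighborhood $U$ of each point of $\Omega$. Thus only one side of the level set has to be controlled, and the side may depend on the point and on $t$.

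Second, we obtain $G''$ from the limit points of $\nu_t^\xi$ as $t\searrow0$. For $m=1$, $G$ is strictly twice epi-differentiable if and only if $\nu_t^{1}$ and $\nu_t^{-1}$ converge.

Third, we evaluate these limits. For $d=2$, integrands as in (W1) and any $\bar w\in C^2(\Omega)$, they always exist and are explicit. In this case (QG) forces $\nabla\bar w\ne0$ wherever the control actually switches. We also treat conjugates with infinitely many kinks or a Cantor part, and vector-valued controls.

We now comment on earlier work. Sufficient conditions for bang-bang control of PDEs with growth in the state go back to [4]; see [12] for a recent quantitative version. Growth in $L^1$ was obtained under (W3) in [5]. The no-gap theorem for box constraints under (W3) is [7, Theorem 6.4]. Surface terms in second derivatives appeared in [6, 7], and the differentiability of the signum function at regular level sets is studied in [15]. For box constraints, growth in $L^1$ is known to force the bang-bang property, see [10] and the references there. Our proof of the necessity of (SC) is a localized, quantitative form of the oscillation argument behind that fact.

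On the abstract level, growth is governed by (SOC) and a non-degeneracy condition on weak-$\star$ null sequences [7, 14, 1, 16]. We use this theory unchanged and determine what the non-degeneracy condition means for integral functionals. The idea of working with the conjugate integrand is taken from [14].

Section 3 belongs to the theory of $\Gamma$-limits of convex functionals on measures [2, 3]. The closest work is that of Freddi and Ioffe [11], who treat non-coercive sequences on an interval together with their value functions and obtain a weakened upper bound. The use of value functions and the form of the limit are therefore not new. We give direct proofs because we need bounded recovery sequences and, for $m=1$, convergence of their norms.

Section 2 fixes the setting, and Section 3 treats sequences of integral functionals. Section 4 contains the main results, Theorem 4.4 (second subderivative), Theorem 4.5 (twice epi-differentiability) and Theorem 4.6 (no-gap conditions). Section 5 is devoted to applications.

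## 2 Abstract second-order conditions

The following is assumed in the whole paper.

**Assumption 2.1** (standing assumptions).

1. $Y=C_0(\Omega;\mathbb R^m)$, and $X=Y^\star=\mathcal M(\Omega;\mathbb R^m)$ carries the total variation norm $\|\cdot\|$. We regard $L^1$ as a subspace of $X$.
2. $g\colon\Omega\times\mathbb R^m\to(-\infty,\infty]$ is a normal integrand [13, Definition 14.27] with $g(\omega,u)\ge-g_0(\omega)-c_0|u|$ for an integrable $g_0$ and a constant $c_0$. We set $G=\infty$ on $X\setminus L^1$ and fix $\bar u\in\operatorname{dom}G$.
3. For $F\colon\operatorname{dom}G\to\mathbb R$ there are $F'(\bar u)=-\bar w\in Y$ and a bounded bilinear form $F''(\bar u)$ on $X$ such that
$$F(\bar u+t_kh_k)=F(\bar u)-t_k\langle\bar w,h_k\rangle+\tfrac12t_k^2F''(\bar u)h_k^2+o(t_k^2)$$
whenever $t_k\searrow0$, $h_k\overset\star\rightharpoonup h$ and $\bar u+t_kh_k\in\operatorname{dom}G$. The map $h\mapsto F''(\bar u)h^2$ is sequentially weak-$\star$ continuous.

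We introduce
$$e(\omega,v):=g(\omega,\bar u(\omega)+v)-g(\omega,\bar u(\omega))-\bar w(\omega)\cdot v,\qquad e_t(\omega,v):=t^{-2}e(\omega,tv),$$
and
$$E_t(h):=t^{-2}\bigl(G(\bar u+th)-G(\bar u)-t\langle\bar w,h\rangle\bigr).$$
Then $E_t(h)=\int_\Omega e_t(\cdot,h)\,d\lambda$ for $h\in L^1$, and $E_t(h)=\infty$ otherwise.

**Definition 2.2** ([14, Definitions 2.2 and 2.7]). The weak-$\star$ second subderivative is
$$G''(h):=G''(\bar u,\bar w;h):=\inf\Bigl\{\liminf_{k\to\infty}2E_{t_k}(h_k)\Bigm| t_k\searrow0,\ h_k\overset\star\rightharpoonup h\Bigr\}.$$
We call $G$ *weakly-$\star$ twice epi-differentiable* if for all $h\in X$ and $t_k\searrow0$ there are $h_k\overset\star\rightharpoonup h$ with $2E_{t_k}(h_k)\to G''(h)$. If $\|h_k\|\to\|h\|$ can be achieved as well, we call $G$ *strictly twice epi-differentiable*.

The function $G''$ is positively homogeneous of degree two.

**Theorem 2.3** ([14, Theorems 2.8 and 2.9], see also [1]). *Condition (QG) is equivalent to (SOC) together with*
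$$\liminf_{k\to\infty}E_{t_k}(h_k)>0\quad\text{whenever }t_k\searrow0,\ h_k\overset\star\rightharpoonup0,\ \|h_k\|=1.\tag{NDC}$$

The cited theorems do not require convexity of $G$. They give all implications except (QG)$\Rightarrow$(NDC). This one follows from Assumption 2.1(3), which turns (QG) into $\liminf_kE_{t_k}(h_k)\ge c/2$.

Two classical facts will be used repeatedly.

- *Lyapunov's theorem.* For $\phi\in L^1(\lambda;\mathbb R^n)$ and $s\in[0,1]$, there is a measurable $A\subset\Omega$ with $\int_A\phi\,d\lambda=s\int_\Omega\phi\,d\lambda$.
- *The interchange rule* [13, Theorem 14.60]. For a normal integrand $f$ with $f(\cdot,0)=0$ and a measurable $B\subset\Omega$, we have $\inf_{v\in L^1}\int_Bf(\cdot,v)\,d\lambda=\int_B\inf_{v\in\mathbb R^m}f(\cdot,v)\,d\lambda$.

**Lemma 2.4.** *Condition (SOC) implies Pontryagin's principle*
$$e(\omega,\cdot)\ge0\qquad\text{for a.a. }\omega\in\Omega.\tag{PMP}$$

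*Proof.* If (PMP) fails, the interchange rule gives $v\in L^1$ with $e(\cdot,v)<0$, and hence $v\ne0$, on a set of positive measure. Thus there are $\delta>0$, a unit vector $y$ and a compact $K\subset\Omega$ of positive measure on which $e(\cdot,v)\le-\delta$, $|v|\le1/\delta$ and $y\cdot v\ge\delta$. Take $A_k\subset K$ with $t_k:=\lambda(A_k)\searrow0$, and put $h_k:=v\chi_{A_k}/t_k$. A subsequence converges weakly-$\star$ to some $h$ with $y\cdot h(K)\ge\delta$. Since $E_{t_k}(h_k)\le-\delta/t_k$, we have $G''(h)=-\infty$. ∎

## 3 Limits of integral functionals over measures

In this section, $(f_k)$ is a sequence of normal integrands with $f_k\ge0$ and $f_k(\cdot,0)=0$. We put
$$I_k(v):=\int_\Omega f_k(\cdot,v)\,d\lambda\quad(v\in L^1),\qquad \nu_k^\xi:=f_k^\star(\cdot,\xi)\,\lambda\quad(\xi\in\mathbb R^m),$$
and $I_k:=\infty$ on $X\setminus L^1$. The densities $f_k^\star(\cdot,\xi)$ take values in $[0,\infty]$. For measurable $A$, we have $I_k(v\chi_A)\le I_k(v)$.

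Let $V:=\{-1,1\}^m$. Applying the Fenchel–Young inequality with the sign pattern $\eta\in V$ of $v$ gives
$$r|v|+\zeta\cdot v\le f_k(\omega,v)+\sum_{\eta\in V}f_k^\star(\omega,\zeta+r\eta)\qquad\forall v,\zeta\in\mathbb R^m,\ r>0.\tag{3.1}$$

### 3.1 Functions with prescribed integral

**Lemma 3.1.** *Let $B_k\subset\Omega$ be open and $\psi_k(\xi):=\nu_k^\xi(B_k)$. There is a convex, lower semicontinuous $\psi\colon\mathbb R^m\to[0,\infty]$ with $\psi(0)=0$ such that the following holds along a subsequence.*

*(i) If $\xi_k\to\xi$, then $\psi(\xi)\le\liminf_k\psi_k(\xi_k)$. Moreover, $\psi_k\to\psi$ locally uniformly on $\operatorname{int}\operatorname{dom}\psi$.*

*(ii) If $\psi^\star(y)<\infty$, there are $v_k\in L^1$ vanishing outside $B_k$ with $\int v_k\,d\lambda\to y$ and $\limsup_kI_k(v_k)\le\psi^\star(y)$.*

*Proof.* Let $\pi_k(y)$ be the infimum of $I_k(v)$ over all $v\in L^1$ that vanish outside $B_k$ and have integral $y$. The function $\pi_k$ is convex. Indeed, for two competitors $v,v'$ with finite values, we apply Lyapunov's theorem to $(v,v',f_k(\cdot,v),f_k(\cdot,v'))$ and test with $v\chi_A+v'\chi_{\Omega\setminus A}$. The interchange rule gives $\pi_k^\star=\psi_k$. Since $\pi_k\ge0=\pi_k(0)$, it follows that $\psi_k^\star$ is the lower semicontinuous hull of $\pi_k$.

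As $\psi_k\ge0=\psi_k(0)$, a subsequence epi-converges to some $\psi$ as in the statement [13, Theorem 7.6]. Epi-convergence of convex functions implies (i), see [13, Theorem 7.17]. By Wijsman's theorem [13, Theorem 11.34], $\psi_k^\star$ epi-converges to $\psi^\star$. Hence there are $y_k\to y$ with $\limsup_k\pi_k(y_k)\le\psi^\star(y)$, and (ii) follows. ∎

### 3.2 Extended measures

The measures $\nu_k^\xi$ need not be locally bounded, so their limits have to record where they blow up.

**Definition 3.2** (extended measure). An *extended measure* is a non-negative Borel measure $\nu$ on $\Omega$ for which there is a relatively closed set $S(\nu)$ such that $\nu$ is finite on compact subsets of $\Omega\setminus S(\nu)$ and infinite on every Borel set meeting $S(\nu)$. Non-negative Borel measures $\nu_k$ *converge* to $\nu$ if

- $\nu_k(U)\to\infty$ for every open $U$ meeting $S(\nu)$, and
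- $\int\phi\,d\nu_k\to\int\phi\,d\nu$ for every non-negative $\phi\in C_c(\Omega\setminus S(\nu))$.

An extended measure is determined by its values on open sets. Convergence can be checked locally, and it implies
$$\nu(U)\le\liminf_k\nu_k(U),\qquad\limsup_k\nu_k(K)\le\nu(K)\tag{3.2}$$
for open $U$ and compact $K$.

**Lemma 3.3.** *Every sequence of non-negative Borel measures on $\Omega$ has a convergent subsequence.*

*Proof.* Pass to a subsequence such that $\nu_k(B)$ converges in $[0,\infty]$ for all $B$ in a countable base of the topology. Let $O$ be the union of those $B$ for which the limit is finite. Then $\nu_k(U)\to\infty$ if $U$ is open and meets $\Omega\setminus O$. On compact subsets of $O$, the sequence is eventually bounded. A further subsequence therefore converges vaguely on $O$. ∎

For a family $\nu=(\nu^\xi)_{\xi\in\mathbb Q^m}$ of extended measures with $\nu^0=0$ and for $h\in X$, we define
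$$\Gamma_\nu(h):=\sup\sum_{i}\bigl(\xi_i\cdot h(B_i)-\nu^{\xi_i}(B_i)\bigr).\tag{3.3}$$
The supremum runs over finitely many disjoint Borel sets $B_i$ and vectors $\xi_i\in\mathbb Q^m$.

This is an integral functional. Let $\sigma$ be a $\sigma$-finite measure dominating $|h|$ and all restrictions $\nu^\xi|_{\Omega\setminus S(\nu^\xi)}$. Let $q^\xi$ be the density of this restriction, with $q^\xi:=\infty$ on $S(\nu^\xi)$. Then
$$\Gamma_\nu(h)=\int_\Omega\sup_{\xi\in\mathbb Q^m}\Bigl(\xi\cdot\frac{dh}{d\sigma}-q^\xi\Bigr)\,d\sigma.\tag{3.4}$$
Here "$\le$" holds because the integrand is non-negative. For "$\ge$", enumerate $\mathbb Q^m$ starting with $0$, partition $\Omega$ according to which of the first $n$ vectors gives the largest value, and use monotone convergence.

### 3.3 Estimates from below and from above

In the next two lemmas, we assume that $\nu_k^\xi\to\nu^\xi$ for all $\xi\in\mathbb Q^m$.

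**Lemma 3.4.** *If $h_k\overset\star\rightharpoonup h$, then $\liminf_kI_k(h_k)\ge\Gamma_\nu(h)$.*

*Proof.* We may assume $h_k\in L^1$. By inner regularity of $h$, it suffices to use compact sets $B_i\subset\Omega\setminus S(\nu^{\xi_i})$ in (3.3). Choose $\phi_i\in C_c(\Omega\setminus S(\nu^{\xi_i}))$ with disjoint supports and $\chi_{B_i}\le\phi_i\le1$. By the Fenchel–Young inequality,
$$I_k(h_k)\ge\sum_i\Bigl(\xi_i\cdot\int\phi_ih_k\,d\lambda-\int\phi_i\,d\nu_k^{\xi_i}\Bigr).$$
Let $k\to\infty$ and then $\phi_i\searrow\chi_{B_i}$. ∎

**Lemma 3.5.** *Assume that $m=1$ or that the following holds.*

**(H)** *There are a compact $K\subset\Omega$, open sets $U_1,\dots,U_N\subset\Omega$ covering $K$, constants $r,C>0$ and vectors $\zeta_{k,l}$ such that, with $U_0:=\Omega\setminus K$,*
$$|\zeta_{k,l}|+\sum_{\eta\in V}\nu_k^{\zeta_{k,l}+r\eta}(U_l)\le C\qquad\text{for }l=0,\dots,N\text{ and all large }k.$$

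*Then for each $h\in X$ there are $h_k\overset\star\rightharpoonup h$ with $I_k(h_k)\to\Gamma_\nu(h)$. If $m=1$, we can achieve $\|h_k\|\to\|h\|$. Under (H), we can achieve*
$$r\limsup_k\|h_k\|\le\Gamma_\nu(h)+C\|h\|+(N+1)C.\tag{3.5}$$

*Proof.* If $\Gamma_\nu(h)=\infty$, take $h_k=h$ and use Lemma 3.4. So let $\Gamma_\nu(h)<\infty$.

*Step 1: a partition.* Fix $n\in\mathbb N$. Take a grid of open cubes of diameter at most $1/n$, shifted so that the faces are $|h|$-null. Let $\mathcal Q_n$ be the finite family of their non-empty intersections with $\Omega$. Under (H), we take the grid so fine that each $Q\in\mathcal Q_n$ lies in some $U_{l(Q)}$. This is possible because the open cover $\mathbb R^d\setminus K,U_1,\dots,U_N$ of $\bar\Omega$ has a Lebesgue number. Put
$$\gamma_Q:=\sup_{\xi\in\mathbb Q^m}\bigl(\xi\cdot h(Q)-\nu^\xi(Q)\bigr)\ge0.$$
By (3.3), $\sum_Q\gamma_Q\le\Gamma_\nu(h)$.

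*Step 2: one cell.* Let $Q\in\mathcal Q_n$ and $\delta>0$. We claim that for all large $k$ there is $v\in L^1$, vanishing outside $Q$, with
$$\Bigl|\int v\,d\lambda-h(Q)\Bigr|\le\delta,\qquad I_k(v)\le\gamma_Q+\delta.\tag{3.6}$$
Suppose that this fails along a subsequence. We apply Lemma 3.1 to that subsequence with $B_k=Q$. By part (ii) of the lemma, a contradiction follows once we show $\psi^\star(h(Q))\le\gamma_Q$.

Assume first that $\operatorname{int}\operatorname{dom}\psi\ne\emptyset$. By convexity, the supremum defining $\psi^\star$ can be restricted to this interior. By continuity, it can be further restricted to the rational points $\xi$ of the interior. At these points, (3.2) gives $\psi(\xi)=\lim_k\nu_k^\xi(Q)\ge\nu^\xi(Q)$. Hence $\psi^\star(h(Q))\le\gamma_Q$.

Under (H), the interior is non-empty, since $\psi(\zeta+r\eta)\le C$ for a cluster point $\zeta$ of $(\zeta_{k,l(Q)})$ and all $\eta\in V$. If $m=1$ and the interior is empty, then $\operatorname{dom}\psi=\{0\}$ and $\psi^\star=0\le\gamma_Q$. This proves the claim.

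For $m=1$, Lyapunov's theorem allows us to replace $v$ by a function $v\chi_A$ of constant sign with the same integral. This preserves (3.6) and gives $\|v\|=|\int v\,d\lambda|$.

*Step 3: a diagonal sequence.* Summing over $Q$, we find a strictly increasing sequence $(k_n)$ and $h_k\in L^1$ such that
$$\sum_{Q\in\mathcal Q_n}|h_k(Q)-h(Q)|\le\frac1n,\qquad I_k(h_k)\le\Gamma_\nu(h)+\frac1n\qquad\text{for }k_n\le k<k_{n+1}.$$
For $m=1$, we have $\|h_k\|=\sum_Q|h_k(Q)|\le\|h\|+1/n$. Under (H), we integrate (3.1) with $\zeta=\zeta_{k,l(Q)}$ over $Q$ and sum over $Q$. This gives
$$r\|h_k\|\le I_k(h_k)+C\sum_Q|h_k(Q)|+(N+1)C,$$
and hence (3.5). In both cases, $(h_k)$ is bounded.

If $z\in Y$ has modulus of continuity $\varpi$, then
$$|\langle z,h_k-h\rangle|\le\varpi(1/n)\,(\|h_k\|+\|h\|)+\|z\|_Y/n\qquad\text{for }k_n\le k<k_{n+1}.$$
Thus $h_k\overset\star\rightharpoonup h$. Lemma 3.4 and the weak-$\star$ lower semicontinuity of the norm complete the proof. ∎

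## 4 Second-order analysis of integral functionals

In Sections 4.1 and 4.2, we assume (PMP). After a change on a null set, the integrands $e_t$ are then of the type considered in Section 3. The measures $\nu_t^\xi:=e_t^\star(\cdot,\xi)\lambda=t^{-2}e^\star(\cdot,t\xi)\lambda$ are those of (1.1), and they satisfy
$$\nu_t^{s\xi}=s^2\nu_{st}^\xi\qquad\forall s>0.\tag{4.1}$$

### 4.1 The structural condition

For open $U\subset\Omega$ and $\zeta\in\mathbb R^m$, we put
$$\theta_t(U,\zeta):=|\zeta|+\sum_{\eta\in V}\nu_t^{\zeta+\eta}(U).$$

**Definition 4.1** (structural condition). Condition **(SC)** consists of two requirements.

(a) Each point of $\Omega$ has an open neighborhood $U$ with $\limsup_{t\searrow0}\inf_{\zeta\in\mathbb R^m}\theta_t(U,\zeta)<\infty$.

(b) There is a compact $K\subset\Omega$ with $\limsup_{t\searrow0}\theta_t(\Omega\setminus K,0)<\infty$.

Under (SC), we can cover $K$ by open sets $U_1,\dots,U_N$ and find a constant $C>0$ and vectors $\zeta_{t,l}$ such that, with $U_0=\Omega\setminus K$,
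$$\theta_t(U_l,\zeta_{t,l})\le C\quad(l=0,\dots,N),\qquad\zeta_{t,0}=0\qquad\text{for all small }t.\tag{4.2}$$
Thus (H) holds along every sequence $t_k\searrow0$, with $r=1$ and with constants independent of the sequence.

**Remark 4.2.** For $m=1$, the bound in (a) is equivalent to
$$\limsup_{t\searrow0}\ \min\{\nu_t^{1}(U),\nu_t^{-1}(U)\}<\infty.\tag{4.3}$$
Indeed, $\nu_t^1\le\nu_t^{\zeta+1}$ for $\zeta\ge0$ and $\nu_t^{-1}\le\nu_t^{\zeta-1}$ for $\zeta\le0$. Conversely, $\theta_t(U,\pm1)=1+4\nu_{2t}^{\pm1}(U)$. If $g$ is the indicator function of $[-1,1]$ and $\lambda(\{\bar w=0\})=0$, then $\nu_t^{\pm1}$ has density $2t^{-2}(t-|\bar w|)_+\chi_{\{\pm\bar w<0\}}$, and (4.3) becomes (1.2).

If $g^\star$ has the form in (W1), the density of $\nu_t^1+\nu_t^{-1}$ equals $\sum_i2a_it^{-2}(t-|\bar w-b_i|)_+$ up to a bounded term. Hence
$$\theta_t(U,0)=O(1)\iff\sum_i\lambda(U\cap\{|\bar w-b_i|\le t\})=O(t).\tag{4.4}$$
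So (W3) is the special case $U=\Omega$, $\zeta=0$ of (SC).

**Theorem 4.3** (characterization of non-degeneracy). *Under (PMP), conditions (NDC) and (SC) are equivalent.*

*Proof.* Assume (SC), and let $t_k,h_k$ be as in (NDC). We may suppose $h_k\in L^1$. With the sets from (4.2), choose non-negative $\phi_l\in C_c(U_l)$, $l=1,\dots,N$, whose sum is at most $1$ and equals $1$ on $K$. Put $\phi_0:=1-\sum_{l\ge1}\phi_l$.

Fix $s>0$. We apply (3.1) to $e_{t_k}$ with $r=s$ and $\zeta=s\zeta_{st_k,l}$, multiply by $\phi_l$, integrate and sum over $l$. By (4.1) and (4.2), we get for large $k$
$$s=s\|h_k\|\le E_{t_k}(h_k)+sC\sum_{l=1}^N\Bigl|\int\phi_lh_k\,d\lambda\Bigr|+(N+1)Cs^2.$$
The middle term tends to zero. Hence $\liminf_kE_{t_k}(h_k)\ge s-(N+1)Cs^2$, which is positive for small $s$.

Conversely, suppose that (SC) fails. If (a) fails at $p$, let $U_n:=\Omega\cap B_{1/n}(p)$ and $Z:=\mathbb R^m$. Otherwise (b) fails, and we let $U_n:=\{\omega\in\Omega\mid\operatorname{dist}(\omega,\partial\Omega)<1/n\}$ and $Z:=\{0\}$. In both cases there are $s_n>0$ with $t_n:=ns_n\searrow0$ and
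$$\theta_{s_n}(U_n,\zeta)\ge n^3\qquad\forall\zeta\in Z.$$
We apply Lemma 3.1 to $e_{t_n}$ and $U_n$, and let $n$ run through the resulting subsequence. By (4.1),
$$\theta_{s_n}(U_n,n\zeta)=n|\zeta|+n^2\sum_{\eta\in V}\psi_n(\zeta+\eta/n).$$
For $\zeta\in\operatorname{int}\operatorname{dom}\psi$, the right-hand side is $O(n^2)$. Consequently, $Z\cap\operatorname{int}\operatorname{dom}\psi=\emptyset$.

*Case (a).* The convex set $\operatorname{dom}\psi$ contains $0$ and has empty interior. It is therefore orthogonal to some $y$ with $|y|=2$, and $\psi^\star(\pm y)=0$. Lemma 3.1(ii) gives $v_n^\pm$ vanishing outside $U_n$ with $\int v_n^\pm\,d\lambda\to\pm y$ and $E_{t_n}(v_n^\pm)\to0$. By Lyapunov's theorem, there are sets $A_n$ carrying exactly half of both integrals. The functions $v_n:=v_n^+\chi_{A_n}+v_n^-\chi_{\Omega\setminus A_n}$ satisfy
$$\int v_n\,d\lambda\to0,\qquad\liminf_n\|v_n\|\ge2,\qquad E_{t_n}(v_n)\to0.$$
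For large $n$, Lyapunov's theorem applied to $(v_n,|v_n|)$ gives $h_n=v_n\chi_{A_n'}$ with $\|h_n\|=1$ and $\int h_n\,d\lambda\to0$. The supports shrink to $p$, so $h_n\overset\star\rightharpoonup0$. Since $E_{t_n}(h_n)\to0$, condition (NDC) fails.

*Case (b).* Since $0\notin\operatorname{int}\operatorname{dom}\psi$, there is $y$ with $|y|=2$ and $y\cdot\xi\le0$ on $\operatorname{dom}\psi$. Thus $\psi^\star(y)=0$, and we obtain $v_n$ vanishing outside $U_n$ with $\int v_n\,d\lambda\to y$ and $E_{t_n}(v_n)\to0$. As before, we restrict $v_n$ to a subset to get $h_n$ with $\|h_n\|=1$. Functions in $Y$ vanish at $\partial\Omega$, so $h_n\overset\star\rightharpoonup0$. Again (NDC) fails. ∎

### 4.2 The second subderivative and twice epi-differentiability

We call $\nu=(\nu^\xi)_{\xi\in\mathbb Q^m}$ a *tangent family* if there is a sequence $t_k\searrow0$ with $\nu_{t_k}^\xi\to\nu^\xi$ for all $\xi\in\mathbb Q^m$. The set of tangent families is denoted by $\mathcal T$. By Lemma 3.3 and a diagonal argument, every sequence $t_k\searrow0$ has a subsequence that generates one. For $\varepsilon>0$, we define $\mathcal T_\varepsilon$ in the same way, with $e_t(\omega,v)+\varepsilon|v|$ in place of $e_t(\omega,v)$.

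**Theorem 4.4** (second subderivative). *Assume (PMP). If $m=1$ or (SC) holds, then*
$$\tfrac12G''(h)=\min_{\nu\in\mathcal T}\Gamma_\nu(h)\qquad\forall h\in X.\tag{4.5}$$
*In all cases, $\frac12G''(h)=\inf_{\varepsilon>0}\inf_{\nu\in\mathcal T_\varepsilon}\Gamma_\nu(h)$.*

*Proof.* Let $t_k\searrow0$ and $h_k\overset\star\rightharpoonup h$. Pass to a subsequence that realizes $\liminf_kE_{t_k}(h_k)$ and generates some $\nu\in\mathcal T$. By Lemma 3.4, the limit is at least $\Gamma_\nu(h)$. Conversely, Lemma 3.5 gives $\frac12G''(h)\le\Gamma_\nu(h)$ for each $\nu\in\mathcal T$. This proves (4.5) with an infimum.

To show attainment, let $G''(h)<\infty$ and take a minimizing sequence in $\mathcal T$. By Lemma 3.5 and (4.2), each of the associated recovery sequences lies eventually in one fixed ball of $X$. The weak-$\star$ topology is metrizable on this ball. Hence there is a diagonal sequence with $t_n\searrow0$, $h_n\overset\star\rightharpoonup h$ and $E_{t_n}(h_n)\to\frac12G''(h)$. By Lemma 3.4, any tangent family generated by a subsequence of $(t_n)$ is a minimizer.

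Finally, the conjugate of $e_t+\varepsilon|\cdot|$ vanishes for $|\xi|\le\varepsilon$. These integrands therefore satisfy (H) with $K=\emptyset$, $N=0$, $\zeta_{k,0}=0$ and $r=\varepsilon/\sqrt m$. The first paragraph then shows
$$\inf_{\nu\in\mathcal T_\varepsilon}\Gamma_\nu(h)=\inf\Bigl\{\liminf_k\bigl(E_{t_k}(h_k)+\varepsilon\|h_k\|\bigr)\Bigm|t_k\searrow0,\ h_k\overset\star\rightharpoonup h\Bigr\}.$$
Since weak-$\star$ convergent sequences are bounded, the infimum over $\varepsilon$ equals $\frac12G''(h)$. ∎

By the subsequence principle, $\mathcal T$ is a singleton if and only if $\nu_t^\xi$ converges as $t\searrow0$ for every $\xi\in\mathbb Q^m$. For $m=1$, it suffices to check $\xi=\pm1$, by (4.1).

**Theorem 4.5** (twice epi-differentiability). *Assume (PMP).*

*(i) For $m=1$, the following are equivalent:*

- *$G$ is weakly-$\star$ twice epi-differentiable;*
- *$G$ is strictly twice epi-differentiable;*
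- *the limits $\mu^\pm:=\lim_{t\searrow0}2\nu_t^{\pm1}$ exist in the sense of Definition 3.2.*

*In this case, with $S^\pm:=S(\mu^\pm)$ and the Jordan decomposition $h=h^+-h^-$,*
$$G''(h)=\int_{\Omega\setminus S^+}\Bigl(\frac{dh^+}{d\mu^+}\Bigr)^2d\mu^++\int_{\Omega\setminus S^-}\Bigl(\frac{dh^-}{d\mu^-}\Bigr)^2d\mu^-\tag{4.6}$$
*if $h^\pm\ll\mu^\pm$ on $\Omega\setminus S^\pm$, and $G''(h)=\infty$ otherwise. Moreover, (SC)(a) is then equivalent to $S^+\cap S^-=\emptyset$.*

*(ii) For any $m$, if (SC) holds and $\mathcal T$ is a singleton, then $G$ is weakly-$\star$ twice epi-differentiable. Conversely, if $G$ is weakly-$\star$ twice epi-differentiable and $\theta_t(\Omega,0)=O(1)$, then $\mathcal T$ is a singleton.*

*Proof.* If $\mathcal T=\{\nu\}$, the asserted epi-differentiability follows from Lemma 3.5 and (4.5). For $m=1$, (4.1) allows us to take $q^\xi=\xi^2q^{\pm1}$ for $\pm\xi>0$ in (3.4). Where $h':=dh/d\sigma$ has sign $\pm$, the integrand is then $(h')^2/(4q^{\pm1})$. This is to be read as $0$ on $S^\pm$ and as $\infty$ where $q^{\pm1}=0$, which gives (4.6). The statement on (SC)(a) follows from (4.3) and (3.2).

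For the converse statements, let $G$ be weakly-$\star$ twice epi-differentiable, and assume $m=1$ or $\theta_t(\Omega,0)=O(1)$. Let $\nu\in\mathcal T$ be generated by $(t_k)$. Lemma 3.4, applied to recovery sequences along $(t_k)$, and (4.5) show $\Gamma_\nu=\frac12G''$. Fix $\xi\in\mathbb Q^m\setminus\{0\}$ and an open $U\subset\Omega$. We prove
$$\nu^\xi(U)=\Lambda:=\sup_{h\in X}\bigl(\xi\cdot h(U)-\tfrac12G''(h)\bigr).\tag{4.7}$$
Since $\Lambda$ does not depend on $\nu$, this implies that $\mathcal T$ is a singleton.

From (3.3) we get $0\le\Lambda\le\nu^\xi(U)$. Let $0\le a<\nu^\xi(U)$, and choose an open $B\Subset U$ with $\nu^\xi(B)>a$. By (3.2) and the interchange rule, for large $k$ there are $v_k\in L^1$ vanishing outside $B$ with
$$\xi\cdot\int v_k\,d\lambda-E_{t_k}(v_k)>a.\tag{4.8}$$
If $(v_k)$ has a bounded subsequence, a weak-$\star$ limit point $h$ is supported in $\bar B$ and satisfies $\xi\cdot h(U)-\frac12G''(h)\ge a$. Hence $\Lambda\ge a$.

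If $\theta_t(\Omega,0)=O(1)$, the sequence is bounded. Indeed, (3.1) with $\zeta=0$ and $r=|\xi|+1$, together with (4.1) and (4.8), gives $(|\xi|+1)\|v_k\|\le|\xi|\,\|v_k\|+O(1)$.

If $m=1$, we may assume $\xi v_k\ge0$, and it remains to treat the case $\|v_k\|\to\infty$. Fix $M>0$. By (4.8) and Lyapunov's theorem applied to $(v_k,e_{t_k}(\cdot,v_k))$, there are $h_k=v_k\chi_{A_k}$ with $\|h_k\|=M$ and $E_{t_k}(h_k)\le|\xi|M$. A limit point $h$ satisfies $\xi h(U)=|\xi|M$ and $\frac12G''(h)\le|\xi|M$. Inserting $h/2$ into the supremum gives $\Lambda\ge|\xi|M/4$. Thus $\Lambda=\infty$, and (4.7) is proved. ∎

### 4.3 No-gap second-order conditions

**Theorem 4.6** (characterization of quadratic growth). *Under Assumption 2.1, the following are equivalent.*

*(i) The growth condition (QG) holds.*

*(ii) Conditions (PMP), (SC) and (SOC) hold.*

*(iii) Conditions (PMP) and (SC) hold, and*
$$F''(\bar u)h^2+2\Gamma_\nu(h)>0\qquad\forall h\in X\setminus\{0\},\ \nu\in\mathcal T.$$

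*Proof.* By Theorem 2.3 and Lemma 2.4, (i) is equivalent to (PMP), (NDC) and (SOC) together. Theorem 4.3 turns this into (ii). Statements (ii) and (iii) are equivalent because the minimum in (4.5) is attained. ∎

In view of Lemma 2.4 and (4.4), this contains [14, Theorem 4.14].

**Remark 4.7** (sharpness). Fix $g$, $\bar u$ and $\bar w$ satisfying (PMP). Then (SC) is exactly the condition under which (SOC) and (QG) are equivalent for all admissible $F$ with $F'(\bar u)=-\bar w$. To see that it is needed, let $(z_n)$ be dense in the unit ball of $Y$ and put
$$F(u):=-\langle\bar w,u\rangle+\sum_n2^{-n}\langle z_n,u-\bar u\rangle^2.$$
This $F$ satisfies Assumption 2.1 and (SOC). By Theorem 4.6, it satisfies (QG) if and only if (SC) holds.

## 5 Applications

In this section, $g$ does not depend on $\omega$, the conjugate $j:=g^\star$ is finite, and (PMP) holds. In particular, $\bar u\in\partial j(\bar w)$ almost everywhere. Convexity of $g$ is not needed.

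We use the coarea formula in the following form. If $f\in C^1(U)$ has no critical points and $\phi\in C_c(U)$, then for locally bounded Borel functions $q$,
$$\int_U\phi\,q(f)\,d\lambda=\int_{\mathbb R}\rho(s)q(s)\,ds,\qquad\rho(s):=\int_{\{f=s\}}\frac{\phi}{|\nabla f|}\,d\mathcal H^{d-1}.\tag{5.1}$$
Here $\rho\in C_c(\mathbb R)$, as one sees by using $f$ as a local coordinate. In particular, for $c\in\mathbb R$,
$$t^{-2}(tc-f)_+\chi_{\{f>0\}}\,\lambda\ \to\ \frac{c_+^2}{2|\nabla f|}\,\mathcal H^{d-1}|_{\{f=0\}}\qquad\text{on }U,\tag{5.2}$$
compare [14, Theorem 3.4]. For $m=1$, we write $j''(s;\pm1):=\lim_{t\searrow0}2t^{-2}\bigl(j(s\pm t)-j(s)\mp tj'(s)\bigr)$ and $R:=\{\nabla\bar w\ne0\}$.

### 5.1 General scalar integrands

Let $D^2j$ be the distributional second derivative of $j$. It is a non-negative Radon measure on $\mathbb R$, which may have infinitely many atoms and a Cantor part.

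**Corollary 5.1.** *Let $m=1$ and $\bar w\in C^1(\Omega)$. For each $p\in\Omega\setminus R$, assume that $j$ is $C^{1,1}$ near $\bar w(p)$ and that $j''(\bar w(p);\pm1)$ exist. Then $G$ is strictly twice epi-differentiable, and (4.6) holds with $S^\pm=\emptyset$ and*
$$\mu^\pm(B)=\int_{\mathbb R}\int_{B\cap R\cap\{\bar w=s\}}\frac{d\mathcal H^{d-1}}{|\nabla\bar w|}\,D^2j(ds)+\int_{B\setminus R}j''(\bar w;\pm1)\,d\lambda.$$

*Proof.* The preimage of a null set under $\bar w|_R$ is a null set. Hence $j$ is twice differentiable at $\bar w(\omega)$ and $\bar u(\omega)=j'(\bar w(\omega))$ for a.a. $\omega\in R$. For a.a. $s$,
$$2t^{-2}\bigl(j(s\pm t)-j(s)\mp tj'(s)\bigr)=\int_{\mathbb R}\kappa_t(\pm(b-s))\,D^2j(db),$$
where $\kappa_t(x):=2t^{-2}(t-x)\chi_{(0,t)}(x)$ is a probability density. For $\phi\in C_c(R)$, formula (5.1) and Fubini's theorem give $2\int\phi\,d\nu_t^{\pm1}\to\int\rho\,dD^2j$. This is the claimed limit on $R$.

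Near a point of $\Omega\setminus R$, the densities of $2\nu_t^{\pm1}$ are uniformly bounded and converge a.e. to $j''(\bar w;\pm1)$. Dominated convergence and Theorem 4.5(i) finish the proof. ∎

Under (W1) and (W2), this yields the formula of [14, Theorem 4.13]. Neither (W3) nor the comparability condition is used.

### 5.2 Arbitrary level sets in dimensions one and two

Let $m=1$ and $j=j_0+\sum_ia_i|\cdot-b_i|$, with finitely many $a_i>0$ and distinct $b_i$. We assume that $j_0\in C^{1,1}_{\rm loc}(\mathbb R)$ and that $j_0''(s;\pm1)$ exist for all $s$. This covers both integrands in [14, Section 5].

We suppose that $d\in\{1,2\}$ and $\bar w\in C^d(\Omega)$, with no condition on the level sets. For the elliptic problems in [14, Section 5], interior Schauder theory gives this regularity when the coefficient and the right-hand side of the adjoint equation are locally Hölder continuous.

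Write $\partial j(b_i)=[\alpha_i,\beta_i]$, $\mathcal Z_i:=\{\bar w=b_i\}$, $\mathcal Z:=\bigcup_i\mathcal Z_i$, and $a:=a_i$ on $\mathcal Z_i$. We define
$$P^+:=\bigcup_i\bigl(\mathcal Z_i\cap\operatorname{supp}\lambda|_{\{\bar u<\beta_i\}}\bigr),\qquad P^-:=\bigcup_i\bigl(\mathcal Z_i\cap\operatorname{supp}\lambda|_{\{\bar u>\alpha_i\}}\bigr).$$
The *switching set* is $\Sigma:=P^+\cap P^-$. It contains $\mathcal Z\cap R$. For $d=2$, let $M^+$ and $M^-$ be the sets of critical points of $\bar w$ in $\mathcal Z$ with negative definite and positive definite Hessian, respectively. For $d=1$, let $M^\pm:=\emptyset$.

**Lemma 5.2.** *Let $d\in\{1,2\}$, and let $f$ be $C^d$ near $p$ with $f(p)=0$, $\nabla f(p)=0$ and $p\in\overline{\{f>0\}}$. If $d=2$, assume that $\nabla^2f(p)$ is not positive definite. Then, for every neighborhood $U$ of $p$,*
$$\Theta(U):=\liminf_{t\searrow0}t^{-1}\lambda(U\cap\{0<f<t\})=\infty.$$

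*Proof.* We use the following fact. If $f$ takes all values in $(0,t)$ along a segment or a circle, then the integral of $|\nabla f|$ over the part of that curve where $0<f<t$ is at least $t$. For $d=1$, this gives $\Theta(U)\ge1/\sup_U|f'|$ for intervals $U$ around $p$, and the claim follows by shrinking $U$.

Let $d=2$. We may assume that $U$ is a disc centered at $p$ on which $|\nabla^2f|\le L$.

Suppose first that $f>0$ in a punctured neighborhood of $p$. Then $H:=\nabla^2f(p)$ is positive semidefinite and singular. The substitution $\omega=p+\sqrt t\,y$ and Fatou's lemma give $\Theta(U)\ge\lambda(\{y\mid y^\top Hy<2\})=\infty$.

Otherwise, since punctured discs are connected, there are points $x\in\partial\{f>0\}\setminus\{p\}$ arbitrarily close to $p$. For such a point, put $\varrho:=|x-p|/2$. We claim that
$$\Theta(B_\varrho(x))\ge\frac1{3L}.\tag{5.3}$$
This proves the lemma, because $U$ contains infinitely many disjoint discs of this kind and $\Theta$ is superadditive on disjoint sets.

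On $B_\varrho(x)$ we have $|\nabla f|\le3L\varrho$. Suppose that every circle $\partial B_r(x)$ with $0<r<\varrho$ meets both $\{f>0\}$ and $\{f\le0\}$. Then each of them meets $\{0<f<t\}$ in length at least $t/(3L\varrho)$ once $t$ is small. Integration in $r$ and Fatou's lemma give (5.3).

In the remaining case, $f>0$ or $f\le0$ on a whole circle $\partial B_r(x)$. Since $x\in\partial\{f>0\}$, the minimum or the maximum of $f$ over $\overline{B_r(x)}$, respectively, is attained at an interior point $x'$. It is non-positive in the first case and positive in the second. Thus, for small $t$, the function $f$ takes all values in $(0,t)$ on every segment from $x'$ to the circle. Since $\nabla f(x')=0$, we have $|\nabla f|\le Ls$ in polar coordinates $(s,\vartheta)$ around $x'$. Therefore
$$\lambda(B_r(x)\cap\{0<f<t\})=\iint\chi_{\{0<f<t\}}\,s\,ds\,d\vartheta\ge\frac1L\iint\chi_{\{0<f<t\}}|\nabla f|\,ds\,d\vartheta\ge\frac{2\pi t}L,$$
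where the integrals extend over $B_r(x)$. This proves (5.3). ∎

**Theorem 5.3** (explicit conditions for $d\le2$). *In the setting of this subsection, $G$ is strictly twice epi-differentiable. Formula (4.6) holds with $S^\pm=P^\pm\setminus(R\cup M^\pm)$ and, on $\Omega\setminus S^\pm$,*
$$\mu^\pm=j_0''(\bar w;\pm1)\,\lambda+\frac{2a}{|\nabla\bar w|}\,\mathcal H^{d-1}|_{\mathcal Z\cap R}+\sum_{p\in M^\pm}\frac{4\pi a(p)}{\sqrt{\det\nabla^2\bar w(p)}}\,\delta_p.\tag{5.4}$$
*Moreover, (QG) holds if and only if the following three conditions are satisfied.*

*(i) $\nabla\bar w\ne0$ on $\Sigma$.*

*(ii) If some $b_i$ is zero, then $\lambda(\{|\bar w|\le t\}\setminus K)=O(t)$ for a compact $K\subset\Omega$.*

*(iii) Condition (SOC) holds with $G''$ given by (4.6) and (5.4).*

*Proof.* We treat $\nu_t^1$; the case of $\nu_t^{-1}$ is symmetric. With $f_i:=b_i-\bar w$, the density of $2\nu_t^1$ is
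$$\frac{j_0(\bar w+t)-j_0(\bar w)-tj_0'(\bar w)}{t^2/2}+\sum_i\Bigl(\frac{4a_i}{t^2}(t-f_i)_+\chi_{\{f_i>0\}}+\frac2t(\beta_i-\bar u)\chi_{\mathcal Z_i}\Bigr).$$
The first term is uniformly bounded and converges pointwise to $j_0''(\bar w;1)$. All terms in the sum are non-negative. Almost everywhere, $\bar u<\beta_i$ on $\{f_i>0\}$ and $\bar u\ge\beta_i$ on $\{f_i<0\}$. We examine the $i$-th summand near a point $p\in\Omega$.

- If $p\notin\mathcal Z_i\cap P^+$, it vanishes a.e. near $p$ for small $t$.
- If $p\in\mathcal Z_i\cap R$, then $\mathcal Z_i$ is a null set near $p$, and (5.2) gives the second term in (5.4).
- If $p\in\mathcal Z_i\cap M^+$, put $H:=\nabla^2f_i(p)$. The substitution $\omega=p+\sqrt t\,y$ and dominated convergence give a point mass at $p$ with weight $4a_i\int(1-\frac12y^\top Hy)_+\,dy=4\pi a_i/\sqrt{\det H}$.
- In the remaining case, $p\in\mathcal Z_i\cap P^+\setminus(R\cup M^+)$, and the integral over each neighborhood of $p$ tends to infinity. If $p\in\overline{\{f_i>0\}}$, this follows from Lemma 5.2. Otherwise each neighborhood meets $\mathcal Z_i\cap\{\bar u<\beta_i\}$ in positive measure, and the term with the factor $2/t$ diverges.

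Hence the limits $\mu^\pm$ exist and have the stated form, and Theorem 4.5(i) applies.

Near a point of $\mathcal Z_i\cap M^+$, we have $\bar u\le\alpha_i$ almost everywhere. Thus $M^+\cap P^-=\emptyset$, and likewise $M^-\cap P^+=\emptyset$. It follows that $S^+\cap S^-=\Sigma\setminus R$, so (SC)(a) is equivalent to (i). By (4.4) and $\bar w\in C_0(\Omega)$, (SC)(b) is equivalent to (ii). Theorem 4.6 gives the last assertion. ∎

In particular, quadratic growth in the plane implies that the switching set is a one-dimensional $C^2$ submanifold of $\Omega$. The rest of $\mathcal Z$ may be irregular.

**Remark 5.4.** Let $d\ge3$, and suppose that all critical points $p\in\mathcal Z$ of $\bar w\in C^2(\Omega)$ have invertible Hessians. For small $r$, the annulus $B_r(p)\setminus B_{r/2}(p)$ is covered by a bounded number of cubes of side comparable to $r$, on each of which one partial derivative of $\bar w$ has modulus at least $cr$. Fubini's theorem and summation over dyadic annuli give $\nu_t^{\pm1}(B_r(p))\le Cr^{d-2}$. Hence (4.6) and (5.4) hold with $S^\pm=M^\pm=\emptyset$. For $d\geq3$, saddle points on the switching set are therefore compatible with (SC).

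**Example 5.5.** Let $\Omega$ be the unit ball, $g(u)=u$ on $[0,1]$ and $g=\infty$ elsewhere, so that $j(s)=(s-1)_+$. Let $\bar u=0$ and $\bar w\le1$. Then (PMP) holds. Since $\nu_t^{-1}=0$, and $\nu_t^1$ vanishes near $\partial\Omega$ for small $t$, condition (SC) holds as well.

(i) *Growth without (W2) and (W3).* Let $d=2$, $\bar w\in C_c^\infty(\Omega)$ and $F(u)=\frac12\|y_u+\Delta\bar w\|_{L^2}^2$, where $-\Delta y_u=u$ with zero Dirichlet data. Then $F'(0)=-\bar w$, and $F''(0)h^2=\|y_h\|_{L^2}^2>0$ for $h\ne0$. Thus (QG) holds, even if $\{\bar w=1\}$ has positive measure.

(ii) *A point mass decides.* Let $d=2$ and $\bar w=1-|\omega|^2$. Then $G''(c\delta_0)=c^2/\pi$ for $c\ge0$, and $G''=\infty$ elsewhere. For $F(u)=-\langle\bar w,u\rangle-\frac\kappa2\langle\bar w,u\rangle^2$, condition (QG) holds if and only if $\kappa<1/\pi$.

(iii) *Theorem 5.3 does not extend to $d=3$ and $\bar w\in C^2$.* Put $\ell(r):=2+\sin\log\log(1/r)$. Let $\bar w\in C^2(\Omega)\cap C_0(\Omega)$ equal $1-|\omega|^3\ell(|\omega|)$ near $0$, with $\bar w<1$ on $\Omega\setminus\{0\}$. Then (W3) holds. For fixed $s>0$, we have $\ell(sr)-\ell(r)\to0$ as $r\searrow0$. The substitution $\omega=t^{1/3}y$ therefore gives
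$$\nu_t^\xi(\Omega)=\frac{2\pi\,\xi_+^2}{3\,\ell(t^{1/3})}+o(1).$$
So the tangent families are $\nu^\xi=\frac{2\pi}{3l}\xi_+^2\,\delta_0$ with $l\in[1,3]$, and $G$ is not weakly-$\star$ twice epi-differentiable. Theorem 4.4 still applies and gives $G''(c\delta_0)=3c^2/(4\pi)$ for $c\ge0$.

### 5.3 Vector-valued controls

Let $m\ge1$ and $j(\xi)=\max_i(u_i\cdot\xi-c_i)$ with finitely many distinct $u_i\in\mathbb R^m$. This covers controls with values in a polytope, and controls taking finitely many values $u_i$ at costs $c_i$. For $\bar w\in C^1(\Omega;\mathbb R^m)$, put
$$f_i:=u_i\cdot\bar w-c_i,\qquad A(\omega):=\operatorname*{argmax}_if_i(\omega),\qquad\Sigma_{il}:=\{\omega\mid A(\omega)=\{i,l\}\}.$$

**Corollary 5.6.** *Assume (SC)(b), which is automatic if $j$ is differentiable at $0$. Suppose that $\nabla f_i(\omega)\ne\nabla f_l(\omega)$ for all $\omega$ and all distinct $i,l\in A(\omega)$, and that $T:=\{\omega\mid\#A(\omega)\ge3\}$ is $\mathcal H^{d-1}$-null. Then $G$ is weakly-$\star$ twice epi-differentiable, and (QG) is equivalent to (SOC). Moreover,*
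$$G''(h)=\sum_{i<l}\int_{\Sigma_{il}}|\nabla(f_i-f_l)|\,v_{il}^2\,d\mathcal H^{d-1}\qquad\text{if }h=\sum_{i<l}v_{il}\,(u_i-u_l)\,\mathcal H^{d-1}|_{\Sigma_{il}}$$
*with integrable scalar densities $v_{il}$, and $G''(h)=\infty$ for all other $h$.*

*Proof.* If $j$ is differentiable at $0$, it is affine near $0$, and $\nu_t^\eta$ vanishes near $\partial\Omega$ for small $t$. This gives (SC)(b).

Fix $p\in\Omega$. On a small neighborhood of $p$ and for small $t$, only indices in $A(p)$ can be active in $j(\bar w+t\xi)$, and the corresponding gradients $\nabla f_i$ are pairwise different. At almost every point of this neighborhood, $A(\omega)$ is a singleton $\{i\}$ and $\bar u(\omega)=u_i$. There, the density of $\nu_t^\xi$ is
$$t^{-2}\max_{l\in A(p)}\bigl(t(u_l-u_i)\cdot\xi-(f_i-f_l)\bigr).$$
It is bounded above by
$$\sum_{i,l\in A(p),\ i\ne l}t^{-2}\bigl(t(u_l-u_i)\cdot\xi-(f_i-f_l)\bigr)_+\chi_{\{f_i>f_l\}},$$
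with equality if $\#A(p)\le2$. By (5.2), the measures with these densities converge to a Radon measure that vanishes on $T$. Hence (SC)(a) holds with $\zeta=0$, no tangent measure charges $T$, and the only tangent family is
$$\nu^\xi=\sum_{i<l}\frac{((u_i-u_l)\cdot\xi)^2}{2|\nabla(f_i-f_l)|}\,\mathcal H^{d-1}|_{\Sigma_{il}}.$$
The assertions follow from (3.4) and Theorems 4.4–4.6. ∎

For analytic data, no transversality is needed, and $j$ need not be polyhedral.

**Corollary 5.7.** *Let $j$ be semialgebraic, let $\bar w$ be real analytic in $\Omega$, and let $j$ be differentiable at $\bar w(\omega)$ for a.a. $\omega$. Then $G$ is strictly twice epi-differentiable if $m=1$, and weakly-$\star$ twice epi-differentiable if (SC) holds.*

*Proof.* Let $B\Subset\Omega$ be a finite union of open boxes. Since $\bar u=\nabla j(\bar w)$ a.e., the numbers $\nu_t^\xi(B)$ are the finite volumes of a globally subanalytic family of subgraphs. By [8], such a volume is a polynomial in globally subanalytic functions of $t$ and their logarithms. It is thus definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [9], and hence monotone for small $t$. By (3.2), every tangent family satisfies $\nu^\xi(U)=\sup_{B\Subset U}\lim_{t\searrow0}\nu_t^\xi(B)$ for open $U$. So $\mathcal T$ is a singleton, and Theorem 4.5 applies. ∎

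## 6 Conclusions and outlook

Quadratic growth in $L^1$ is equivalent to three conditions: Pontryagin's principle, the structural condition (SC), and positivity of a second-order form on measures. The structural condition does not involve $F''(\bar u)$. Both it and the second subderivative are determined by difference quotients of the conjugate integrand in constant directions.

Two questions remain open. For $m\ge2$, we have shown that convergence of $\nu_t^\xi$ is necessary for twice epi-differentiability only under the bound $\theta_t(\Omega,0)=O(1)$. We have also kept the weak-$\star$ continuity of $F''(\bar u)$ from [14]. Without it, the non-degeneracy condition couples $F$ and $G$, so a condition on the measures $\nu_t^\xi$ alone cannot be expected to describe it.
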